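# Sampling Thresholds for Finite and Unique Completability of Low-Tucker-Rank Tensors Without Genericity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many uniformly sampled entries determine an $n\times\cdots\times n$ tensor of order $d\ge3$, Tucker rank $(r,\dots,r)$ and coherence $\mu$. The core is arbitrary, and neither genericity nor a bound on the condition number is assumed. We first show that identifying the tensor among incoherent tensors takes $\Theta((\mu r)^{d-1}n\log n)$ entries, with constants depending only on $d$. We then show that more entries are needed when only the rank is given. For $n\ge\mu r^{d+1/2}$, the worst-case threshold for both finite and unique completability is $(\mu r)^{d-1}n(\log n+\sqrt r)$, up to a factor $O(\log^2 2r)$ in the second term. The term $\sqrt r$ has no counterpart for matrices. Finally, for large rank, the whole Tucker rank is worth no more in the worst case than the rank of one matricization, up to a logarithm. The upper bounds follow from a combinatorial hypothesis that makes sense over every field.

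**Index Terms:** Low-rank tensor completion, finite completability, unique completability, Tucker rank, incoherence, zero patterns.

## I. Introduction

A tensor of low Tucker rank has far fewer parameters than entries, so a small random set of entries may determine it. We ask how large this set must be, independently of any algorithm. The existing answers fall into two groups.

The first group assumes that the tensor is generic. Following the matrix analysis in [2], Ashraphijuo, Aggarwal and Wang [1] studied when the sampled entries and the Tucker rank leave finitely many completions, or exactly one. They stressed the gain from using several rank components together, and they state a sample bound of order $n^{2d/3}\log n$ for $r\le\sqrt n$. Hamaguchi and Tanigawa [3] proved that $(1+o(1))n\log n$ entries determine a generic tensor of fixed CP rank. Such results do not cover tensors with zeros, repeated slices or other algebraic structure.

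The second group assumes incoherence. For matrices, Candès and Tao [4] proved a lower bound of order $\mu rn\log n$; see [5], [6] for recent work on matching upper bounds. Krishnamurthy and Singh [7] extended the lower bound to $(\mu r)^{d-1}n\log n$ for tensors. The best exact upper bound that we know in the literature is due to Yuan and Zhang [8]. At fixed coherence parameters it is
$$O\big((r^{(d-1)/2}n^{3/2}+r^{d-1}n)\log^2n\big).$$
The polynomial-time guarantee in [9] also contains a term $n^{3/2}$. Nearly linear bounds are available for approximate recovery [10], for rank one [11], and for adaptive or structured sampling [7], [12].

We take up the questions of [1] for tensors that need not be generic, and consider three problems.

- **Problem (i):** How many entries identify an incoherent tensor among all incoherent tensors of the same rank?

  We show that $(\mu r)^{d-1}n\log n$ is the correct order, simultaneously in $\mu$, $r$ and $n$.

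- **Problem (ii):** How many entries ensure finite or unique completability when only the Tucker rank is given?

  One might expect the same answer, as happens for matrices. We show that this fails for every $d\ge3$. For $n\ge\mu r^{d+1/2}$ the answer is $\mu^{d-1}r^{d-1/2}n$, up to logarithmic factors.

- **Problem (iii):** When do all the rank components together do better than one matricization?

  One matricization gives the bound $O(\mu rn^{d-1}\log n)$. The answer to Problem (ii) is much smaller. For $n\le c\mu r^{2-1/(d-1)}$, however, we show that the matricization bound is optimal up to its logarithm.

Several ideas in the proofs come from earlier work. Counting the supports of low-rank matrices through sparse bases and the zero-pattern bound of [14] is the method of Golovnev, Regev and Weinstein [13]. The use of disjoint bases in random sampling, and the removal of weakly connected parts, follow Karger [15] and Benczúr and Karger [16]. We also use double sampling as in [17]. Our main example is a blow-up of a Coppersmith–Winograd tensor [18].

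The main new step concerns the weak parts of a competing tensor. For a matrix these are rows and columns, which can simply be deleted. For a tensor they are fibers, which are too numerous to list. We describe them algebraically, and the cost of this description produces the factor $\sqrt r$.

Section II gives the background. Section III analyzes the sets on which two low-rank tensors can differ. Section IV derives the sampling guarantees, and Section V proves the lower bounds. Section VI compares the resulting thresholds, and Section VII concludes.

## II. Background

### A. Preliminaries and Notations

The order $d\ge2$ is fixed. The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change between occurrences.

Let $T\in\mathbb F^{n_1\times\cdots\times n_d}$ be a nonzero tensor over a field $\mathbb F$, and put $N=n_1\cdots n_d\ge2$. Let $U_i(T)\subseteq\mathbb F^{n_i}$ be the span of the fibers of $T$ in direction $i$, that is, the column space of its $i$-th matricization. Then $T\in\bigotimes_iU_i(T)$. The Tucker rank is $(r_1,\dots,r_d)$, where $r_i=\dim U_i(T)$, and we put $r=\max_i r_i$.

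A *competitor* is a tensor $T'$ with $\dim U_i(T')\le r_i$ for all $i$. A *completion* is a competitor that agrees with $T$ on the sampling pattern $\Omega$. In probabilistic statements $T$ is fixed, and $\Omega$ contains each position independently with probability $p$.

**Definition 1.** A set $I$ is an *information set* of a subspace $U\subseteq\mathbb F^n$ if the restriction $U\to\mathbb F^I$ is injective. A tensor is *$(\kappa_1,\dots,\kappa_d)$-spread* if each space $U_i$ has $\kappa_i$ pairwise disjoint information sets. We write
$$K=\max_i\kappa_i,\qquad \nu=\kappa_1\cdots\kappa_d .$$

**Lemma 1.** *Let $I_j$ be an information set of $U_j(T)$ for each $j$. Then the fibers in direction $i$ through $\prod_{j\ne i}I_j$ span $U_i(T)$. The restriction of $T$ to $\prod_jI_j$ has the same Tucker rank as $T$.*

*Proof.* The rows of the $i$-th matricization lie in $\bigotimes_{j\ne i}U_j(T)$. Restriction to $\prod_{j\ne i}I_j$ is injective on this space, so keeping only these columns preserves the rank. Keeping only the rows in $I_i$ preserves it again. ∎

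We use two published results.

**Base packing** (Edmonds [19]). A subspace $U\subseteq\mathbb F^n$ has $\kappa$ disjoint information sets if and only if, for every $X\subseteq[n]$, the space $U_X$ of vectors of $U$ supported in $X$ has dimension at most $|X|/\kappa$.

**Zero patterns** (Rónyai, Babai and Ganapathy [14]). Consider $m$ polynomials of degree at most $D$ in $t$ variables over any field. As the variables range over the field, the set of polynomials that vanish takes at most $\binom{mD+t}{t}$ values.

A real tensor has *coherence at most $\mu$* if, for each $i$, the diagonal entries of the orthogonal projection onto $U_i(T)$ are at most $\mu r_i/n_i$.

**Lemma 2.** *Such a tensor is spread with $\kappa_i=\lfloor n_i/(\mu r_i)\rfloor$.*

*Proof.* For $U=U_i(T)$, we have $\dim U_X=\sum_{x\in X}(P_{U_X})_{xx}\le\sum_{x\in X}(P_U)_{xx}\le|X|\mu r_i/n_i$. Apply base packing. ∎

A generic tensor is spread with $\kappa_i=\lfloor n_i/r_i\rfloor$, so Definition 1 covers both of the usual models.

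### B. Problem Statement and a Motivating Example

Let $\mathcal I(n,r,\mu)$ be the class of real $n\times\cdots\times n$ tensors of Tucker rank $(r,\dots,r)$ and coherence at most $\mu$. We define three thresholds. Each is the infimum of the values $pn^d$ for which every $T$ in the class has the stated property with probability at least $1/2$.

- For $m_{\rm inc}$: no other member of the class agrees with $T$ on $\Omega$.
- For $m_{\rm fin}$: $T$ has finitely many completions.
- For $m_{\rm uniq}$: $T$ has exactly one completion.

The following tensor will separate the first threshold from the other two.

**Example 1.** Let $d\ge3$, and let $A_0,\dots,A_{r-1}\subseteq[n]$ be disjoint classes of size $\kappa$. Put $T_e=1$ if two coordinates of $e$ lie in one class $A_a$ with $a\ge1$ and all its other coordinates lie in $A_0$. Put $T_e=0$ otherwise.

Slices indexed by the same class are equal, and slices indexed by different classes have disjoint nonempty supports. Hence each $U_i(T)$ is spanned by the indicator vectors of the classes. The Tucker rank is $(r,\dots,r)$ and the coherence is $n/(\kappa r)$.

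The class $A_0$ uses one dimension in its own mode, yet it accounts for $r-1$ dimensions in the other modes. A competitor can split $A_0$ into many parts and fit the few samples in each part separately. Section V shows that this can use less rank than $T$ does.

## III. Deterministic Conditions on Competing Tensors

A tensor $T'$ is ruled out exactly when $\Omega$ meets the support of $T'-T$. In this section we show that these supports, or large subsets of them, have short descriptions. Throughout, $T$ is $(\kappa_1,\dots,\kappa_d)$-spread. In each mode we fix $\kappa_i$ disjoint information sets of size $r_i$.

### A. Tensors That Are Spread

The *cross* of sets $L_i\subseteq[n_i]$ is the set of positions $e$ such that $e_i\in L_i$ for all but at most one $i$.

**Lemma 3.** *Fix a tensor $S$, sets $I_i\subseteq[n_i]$ and an integer $t\ge1$. Consider all tensors $T'$ with the following property: each $U_i(T')$ has an information set $L_i\supseteq I_i$ with $|L_i\setminus I_i|\le2t$, and $T'$ differs from $S$ in at most $t$ positions of the cross of the $L_i$. Then $\operatorname{supp}(T'-S)$ takes at most $N^{Ct}$ values.*

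*Proof.* Record the sets $L_i$, the ranks $r_i'$ of $T'$, and the positions of the cross where $T'\ne S$. There are at most $N^{Ct}$ records. Fix one, and regard the values of $T'$ at the recorded positions as variables.

Let $B_i$ be the matrix whose columns are the fibers of $T'$ through $\prod_{j\ne i}L_j$, and let $B_i[L_i]$ consist of its rows in $L_i$. Their entries are constants or variables. By Lemma 1, both matrices have rank $r_i'$.

Adjoin to $\mathbb F$ the entries of matrices $\Xi_i$ and $\Theta_i$ of indeterminates, with $r_i'$ columns and $r_i'$ rows respectively. Then $\Theta_iB_i[L_i]\Xi_i$ is invertible, and the columns of $B_i\Xi_i$ form a basis of $U_i(T')$ over the larger field. Consequently the matrix
$$B_i\Xi_i\,(\Theta_iB_i[L_i]\Xi_i)^{-1}\,\Theta_i$$
maps $u|_{L_i}$ to $u$ for every $u\in U_i(T')$. Applying these $d$ matrices to the restriction of $T'$ to $\prod_iL_i$ gives $T'$.

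After clearing the determinants, $\operatorname{supp}(T'-S)$ is determined by the zero pattern of $N$ polynomials of degree at most $dN+1$ in at most $t$ variables. These polynomials depend only on the record, and they have at most $N^{Ct}$ zero patterns. ∎

**Theorem 1.** *Let $T'\ne T$ range over all $(\kappa_1,\dots,\kappa_d)$-spread tensors, of any rank. Every set $\operatorname{supp}(T'-T)$ has at least $c\nu/K$ elements, and at most $N^{CKs/\nu}$ of these sets have exactly $s$ elements.*

*Proof.* Let $F=\operatorname{supp}(T'-T)$ and $s=|F|$. In each mode, choose uniformly one of the $\kappa_i$ disjoint information sets of $T$, and one of those of $T'$. Call them $I_i$ and $I_i'$, and make all choices independently.

A given position lies in the cross of the sets $I_i\cup I_i'$ with probability at most $d2^{d-1}K/\nu$. For some choice, this cross therefore contains at most
$$t=\lfloor d2^{d-1}Ks/\nu\rfloor$$
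positions of $F$.

Suppose that $t=0$. Lemma 1 then gives $U_i(T')=U_i(T)$ for all $i$. So $T'-T$ lies in $\bigotimes_iU_i(T)$ and vanishes on $\prod_iI_i$, which forces $T'=T$. Hence $t\ge1$, and the first claim follows.

The two tensors differ in at most $t$ positions of $\prod_iI_i$. By Lemma 1, the restriction of $U_i(T')$ to $I_i$ has dimension at least $r_i-t$. The same argument on $\prod_iI_i'$ gives $\dim U_i(T')\le r_i+t$. The kernel of the restriction thus has dimension at most $2t$, so adding at most $2t$ elements of $I_i'$ to $I_i$ gives an information set of $U_i(T')$.

Now apply Lemma 3 with $S=T$ to each of the $\nu\le N$ choices of $(I_1,\dots,I_d)$. ∎

### B. Cylinders and Sparse Bases

A competitor need not be spread, so a further argument is required. Let $X_i$ be the union of the fixed information sets in mode $i$, and put $E=\prod_iX_i$. The products of the fixed information sets partition $E$ into $\nu$ *cells*, and $|E|\le\nu r^d$.

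**Definition 2.** A competitor is *distant* if it differs from $T$ in more than half of the cells.

**Remark 1.** If a competitor agrees with $T$ on a cell, then by Lemma 1 and the rank bound, the sides of that cell are information sets for the competitor. A competitor that is not distant is therefore $(\lceil\kappa_1/2\rceil,\dots,\lceil\kappa_d/2\rceil)$-spread.

For the rest of this section, $\mathbb F$ is infinite, $T'$ is a distant competitor, and both tensors are restricted to $E$. We put $F=\operatorname{supp}(T'-T)\subseteq E$.

For $e\in E$ and nonempty $J\subseteq[d]$, the *cylinder* $e+J$ consists of the positions that agree with $e$ outside $J$. Its *free set* $J$ is regarded as part of the cylinder. A cylinder with $|J|=1$ is a *line*. We write $Z+j$ for the result of freeing coordinate $j$ in a cylinder or position $Z$. The cylinder $e+J'$ *covers* $e+J$ if $J'\supseteq J$. A family covers a cylinder if one of its members does.

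The fraction of cells that meet $Z=e+J$ is $w(Z)=\prod_{j\notin J}\kappa_j^{-1}$. Put
$$k_0=\lceil\log_2(2dr^d)\rceil+1,\qquad h=8d\,2^dk_0\le C\log 2r .$$
Define the *price* of a cylinder by
$$\pi(Z)=\begin{cases}h\sqrt r\,w(Z)&\text{if $Z$ is a line,}\\ h\,r\,w(Z)&\text{otherwise.}\end{cases}$$
The price of a family is the sum of the prices of its members. For a position $e$ and a cylinder $Z$,
$$\pi(e+j)\le h\sqrt r\,K/\nu,\qquad \pi(Z+j)\le K\sqrt r\,\pi(Z).\tag{1}$$

**Lemma 4.** *Let $V_0$ be a subspace of a vector space. Let finitely many vectors be given, each assigned a cylinder called its home. For a family $\mathcal C$, let $V(\mathcal C)$ be spanned by $V_0$ and the vectors whose homes are not covered by $\mathcal C$. Suppose that*
$$\dim V(\mathcal C)-\dim V(\mathcal C\cup\mathcal D)\le\pi(\mathcal D)\quad\text{for every family }\mathcal D.\tag{2}$$
*Given cylinders $Z_1,\dots,Z_m$, with repetitions allowed, define the load of a vector as the number of $l$ for which $Z_l$ covers its home. Then the vectors whose homes are not covered by $\mathcal C$ contain a basis of $V(\mathcal C)/V_0$ with total load at most $2^d\sum_l\pi(Z_l)$.*

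*Proof.* Let $a(Z)$ be the multiplicity of $Z$ in the list. For a vector $v$, let $a(v)$ be the largest multiplicity of a cylinder covering its home. At most $2^d$ cylinders cover a given home, so the load of $v$ is at most $2^da(v)$.

Choose a basis greedily in order of increasing $a(v)$. For $k\ge1$, put $\mathcal D_k=\{Z:a(Z)\ge k\}$. The number of chosen vectors with $a(v)\ge k$ equals $\dim V(\mathcal C)-\dim V(\mathcal C\cup\mathcal D_k)$, which is at most $\pi(\mathcal D_k)$. Summing over $k$ bounds the sum of $a(v)$ over the basis by $\sum_l\pi(Z_l)$. ∎

For a family $\mathcal B$, let $V_j(\mathcal B)$ be the span of the fibers of $T'$ along the lines in direction $j$ that $\mathcal B$ does not cover. Define
$$\delta(\mathcal B)=\sum_j\big(r_j-\dim V_j(\mathcal B)\big),\qquad s(\mathcal B)=\Big|F\setminus\bigcup\mathcal B\Big| .$$
The deficit $\delta(\mathcal B)$ lies in $[0,dr]$ and does not decrease as $\mathcal B$ grows. The next lemma shows that a cheaply obtained deficit leaves many differences outside $\mathcal B$.

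**Lemma 5.** *If $\pi(\mathcal B)\le h\,\delta(\mathcal B)/(8d)$, then $s(\mathcal B)\ge\nu\max\{1,\delta(\mathcal B)\}/(2d)$.*

*Proof.* Write $\delta=\delta(\mathcal B)$. If $\delta=0$, then $\mathcal B$ is empty, and $s(\mathcal B)>\nu/2$ because $T'$ is distant.

Suppose that $\delta\ge1$, and choose $j$ with $r_j-\dim V_j(\mathcal B)\ge\delta/d$. The sum of $w$ over the lines of $\mathcal B$ is at most $\delta/(8d)$. Its sum over the other members is at most $\delta/(8dr)\le1/8$. Thus at least $7\nu/8$ cells meet no member of $\mathcal B$ other than lines.

Consider such a cell. Suppose that it meets $a$ lines of $\mathcal B$ and contains $b$ positions of $F\setminus\bigcup\mathcal B$. The $j$-th matricization of $T$ on this cell has rank $r_j$. A line in direction $j$ is a column of this matrix, and any other line lies within one row. Delete these columns and rows, and also the columns containing the $b$ positions.

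The remaining matrix has rank at least $r_j-a-b$. It agrees with $T'$, and its columns are restrictions of vectors of $V_j(\mathcal B)$. Hence $a+b\ge\delta/d$.

Summing over these cells gives $s(\mathcal B)+\nu\delta/(8d)\ge7\nu\delta/(8d)$, which proves the lemma. ∎

### C. Structure of Distant Competitors

Let subspaces $V_j\subseteq\mathbb F^{X_j}$ be given, with annihilators $V_j^\perp$. A cylinder $Z$ with free set $J$ is *irregular* if $T'|_Z$ is not annihilated by $\bigotimes_{j\in J}V_j^\perp$. In particular, a line in direction $j$ is irregular when its fiber lies outside $V_j$. Enlarging the spaces never creates an irregular cylinder.

Let $F^*$ be the set of positions of $F$ that lie on no irregular cylinder. This set can be described using the spaces $V_j$ and a bounded number of core tensors.

**Lemma 6.** *There are tensors $W_J\in\bigotimes_{j\notin J}V_j$, for $J\subseteq[d]$, such that*
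$$F^*=\{e\in E:\ W_\emptyset(e)\ne T_e\ \text{ and }\ W_J(e)=0\text{ for all }J\ne\emptyset\}.$$
*Here $W_J(e)$ is evaluated at the coordinates of $e$ outside $J$.*

*Proof.* Choose projections $P_j$ onto $V_j$, and let $Q_j=1-P_j$, each acting in mode $j$. Put
$$R_J=\prod_{j\in J}Q_j\,T',\qquad S_J=\prod_{j\in J}Q_j\prod_{j\notin J}P_j\,T'.$$
Then
$$R_J=\sum_{J'\supseteq J}S_{J'},\qquad S_J=\sum_{J'\supseteq J}(-1)^{|J'\setminus J|}R_{J'} .$$
The rows of $Q_j$ span $V_j^\perp$, so $e+J$ is irregular exactly when $R_J$ does not vanish on it. Also, $e+J\subseteq e+J'$ when $J\subseteq J'$. The two identities therefore show that $e$ lies on no irregular cylinder if and only if $S_J$ vanishes on $e+J$ for every $J\ne\emptyset$. In that case $T'_e=S_\emptyset(e)$.

Take $W_\emptyset=S_\emptyset$. For $J\ne\emptyset$, choose a linear functional on $\bigotimes_{j\in J}\mathbb F^{X_j}$ that is nonzero on every nonzero restriction $S_J|_{e+J}$. It exists because $\mathbb F$ is infinite. Applying it to $S_J$ gives $W_J$. ∎

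We now choose the spaces so that they are cheap to describe and $F^*$ is large.

**Theorem 2.** *There are a number $\tau\ge1/(2d)$ and subspaces $V_j\subseteq U_j(T')$ with the following properties.*

1. *$|F^*|\ge\tau\nu$.*
2. *Each $V_j$ has a basis in which every vector is a vector of $U_j(T)$ plus a correction. All the corrections together have at most $CK\sqrt r\log(2r)\,\tau$ nonzero coordinates.*

*Proof.* We construct families $\emptyset=\mathcal B_0\subseteq\mathcal C_1\subseteq\mathcal B_1\subseteq\mathcal C_2\subseteq\cdots$ in $k_0$ rounds. Each round builds its own spaces $V_j$, in two steps.

*Step 1 of round $k$: lines.* Choose $\mathcal D$ to minimize $\pi(\mathcal D)-\delta(\mathcal B_{k-1}\cup\mathcal D)$. Put
$$\mathcal C_k=\mathcal B_{k-1}\cup\mathcal D,\qquad \delta_k=\delta(\mathcal C_k),\qquad V_j=V_j(\mathcal C_k).$$
Comparison with the empty family gives $\pi(\mathcal D)\le\delta_k$. Every irregular line is covered by $\mathcal C_k$.

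Fix $j$, and consider the fibers of $T'$ in direction $j$, with their lines as homes and with $V_0=0$. By minimality, (2) holds for $\mathcal C_k$. Apply Lemma 4 to the following list:

- the line $e+j$, for each $e\in F\setminus\bigcup\mathcal C_k$;
- the cylinder $Z+j$, for each $Z\in\mathcal C_k$ in which $j$ is not free.

If a member $Z$ of $\mathcal C_k$ meets an uncovered line in direction $j$, then $j$ is not free in $Z$. The two meet in one position, and $Z+j$ covers the line. So the number of positions of $F$ on an uncovered line is at most its load.

By (1), $V_j$ has a basis of fibers of $T'$ that differ from the corresponding fibers of $T$ in a total of at most
$$2^dK\sqrt r\,\big(h\,s(\mathcal C_k)/\nu+\pi(\mathcal C_k)\big)\tag{3}$$
coordinates.

*Step 2 of round $k$: larger cylinders.* Start with $\mathcal B=\mathcal C_k$, and process the sets $J'\subseteq[d]$ with $|J'|\ge2$ in order of increasing size. We maintain the following invariant: $\mathcal B$ covers every irregular cylinder whose free set is a singleton or has been processed.

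Write $J'=J\cup\{j\}$ with $j\notin J$, and fix a basis of $V_i^\perp$ for each $i\in J$. For every cylinder $Y$ with free set $J'$, contract $T'|_Y$ with every choice of one functional from each of these bases. This gives vectors in $U_j(T')$, to which we assign the home $Y$. Use the notation of Lemma 4 with $V_0=V_j$.

Choose $\mathcal D$ to minimize $\pi(\mathcal D)+\dim V(\mathcal B\cup\mathcal D)$. Then (2) holds for $\mathcal B\cup\mathcal D$, and
$$\pi(\mathcal D)\le r_j-\dim V_j\le\delta_k .$$

Consider a vector whose home $Y$ is not covered. Each of its nonzero coordinates gives an irregular cylinder inside $Y$ with free set $J$. By the invariant, that cylinder is covered by some $Z\in\mathcal B$. The coordinate $j$ is not free in $Z$, since otherwise $Z$ would cover $Y$. Thus different nonzero coordinates give different members $Z$, and each $Z+j$ covers $Y$.

Apply Lemma 4 to the cylinders $Z+j$, where $Z\in\mathcal B$ and $j$ is not free in $Z$. It extends the basis of $V_j$ to a basis of $V(\mathcal B\cup\mathcal D)$. By (1), the new vectors have a total of at most
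$$2^dK\sqrt r\,\pi(\mathcal B)\tag{4}$$
nonzero coordinates. We regard them as corrections of the zero vector.

Replace $V_j$ by $V(\mathcal B\cup\mathcal D)$ and $\mathcal B$ by $\mathcal B\cup\mathcal D$. All contractions from an uncovered $Y$ now lie in $V_j$, so the invariant holds for $J'$. When all sets have been processed, put $\mathcal B_k=\mathcal B$.

*Choice of a round.* Round $k$ adds a price of at most $2^d\delta_k$, and the numbers $\delta_k$ are nondecreasing. For $k\le k_0$ we therefore have
$$\pi(\mathcal B_k)\le k2^d\delta_k\le h\,\delta(\mathcal B_k)/(8d),\tag{5}$$
so Lemma 5 applies to $\mathcal B_k$. In particular $s(\mathcal B_{k_0})\ge\nu/(2d)$, whereas $s(\mathcal B_0)\le\nu r^d$. By the choice of $k_0$, some $k\le k_0$ satisfies $s(\mathcal B_k)\ge s(\mathcal B_{k-1})/2$.

Use the spaces of this round, and put $\tau=s(\mathcal B_k)/\nu\ge1/(2d)$. Every irregular cylinder is covered by $\mathcal B_k$, which gives property 1.

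Next, $s(\mathcal C_k)\le s(\mathcal B_{k-1})\le2\tau\nu$. Lemma 5 gives $\delta(\mathcal B_k)\le2d\tau$, so (5) gives $\pi(\mathcal B_k)\le h\tau/4$. The $d$ quantities (3) and the fewer than $2^d$ quantities (4) thus sum to at most $ChK\sqrt r\,\tau$. This is property 2. ∎

## IV. Probabilistic Conditions for Unique Completability

In this section $T$ is any $(\kappa_1,\dots,\kappa_d)$-spread tensor over any field.

### A. Sampling Probability for Identification Among Spread Tensors

**Theorem 3.** *If $p\nu\ge CK\log N$, then with probability at least $1-N^{-2}$, no other $(\kappa_1,\dots,\kappa_d)$-spread tensor agrees with $T$ on $\Omega$.*

*Proof.* A set of $s$ positions misses $\Omega$ with probability at most $e^{-ps}$. Take $C$ large compared with the constants of Theorem 1. The probability that some support of size $s$ misses $\Omega$ is then at most $e^{-ps/2}$. Since $s\ge c\nu/K$, this is at most $N^{-3}$. Sum over the at most $N$ values of $s$. ∎

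**Remark 2.** Over $\mathbb R$ or $\mathbb C$, every competitor close enough to $T$ shares its information sets. Under the condition of Theorem 3, $T$ is therefore an isolated point of the set of completions, with the same probability.

### B. Sampling Probability Based on One Matricization

For matrices, the rank alone suffices at the rate of Theorem 3. Minimum-rank matrix completion over finite fields is also studied in [6]. We include this case for comparison and claim no priority for it.

**Theorem 4.** *Fix $i$, and put $\kappa=\min\{\kappa_i,\nu/\kappa_i\}$. If $p\kappa\ge C\log N$, then with probability at least $1-N^{-2}$, $T$ is the only tensor that matches the samples and has $\dim U_i\le r_i$.*

*Proof.* The $i$-th matricization is a $(\kappa,\kappa)$-spread matrix. So we may assume that $d=2$ and that $T$ has rank $r$. The hypothesis forces $\kappa\ge2$. Put $\lambda=\lfloor\kappa/2\rfloor\ge\kappa/3$.

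Let $T'\ne T$ have rank at most $r$. For a set $X$ of rows and a set $Y$ of columns, let $T''$ and $S$ be obtained from $T'$ and $T$ by setting those rows and columns to zero. Choose $X$ and $Y$ to minimize
$$\frac{|X|+|Y|}{\lambda}+\operatorname{rank}T''.$$
By minimality and base packing, $T''$ is $(\lambda,\lambda)$-spread. Comparison with $X=Y=\emptyset$ gives $|X|+|Y|\le\lambda\delta$, where $\delta=r-\operatorname{rank}T''$.

Let $F=\operatorname{supp}(T''-S)$ and $s=|F|$. Note that $F\subseteq\operatorname{supp}(T'-T)$. The matrix $T$ has rank $r$ on each of its $\kappa^2$ cells. Comparing it with $T''$ on each cell and averaging gives
$$\delta\le\frac{|X|+|Y|}{\kappa}+\frac s{\kappa^2}\le\frac\delta2+\frac s{\kappa^2}.$$
Hence $|X|+|Y|\le s/\kappa$.

Choose information sets $I_j$ of $T$ and $I_j'$ of $T''$ at random, as in Theorem 1. For some choice, the cross of the sets $I_j\cup I_j'$ contains at most $8s/\kappa$ positions of $F$. Put $t=\lfloor9s/\kappa\rfloor$. If $t=0$, then $X=Y=\emptyset$ and $T'$ agrees with $T$ on the cross, so $T'=T$. Thus $t\ge1$.

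The matrix $T''$ has rank at least $r-t$ on $I_1\times I_2$, and rank at most $r$ overall. So each $I_j$ extends to an information set of $U_j(T'')$ by at most $t$ elements of $I_j'$. Apply Lemma 3 to each choice of $X,Y,I_1,I_2$. It leaves at most $N^{Cs/\kappa}$ possible sets $F$ of size $s$. The union bound of Theorem 3 completes the proof. ∎

### C. Sampling Probability Based on the Tucker Rank

**Theorem 5.** *Suppose that*
$$p\nu\ \ge\ C\Big(K\log N+K\sqrt r\,\log^2(2r)+r^d\log(2r)\Big).\tag{6}$$
*Then, with probability at least $1-1/N$, $T$ is the only tensor of Tucker rank at most $(r_1,\dots,r_d)$ that matches the samples.*

*Proof.* Extending the field preserves ranks and information sets, so assume that $\mathbb F$ is infinite. By Remark 1 and Theorem 3, with probability at least $1-N^{-2}$, every completion other than $T$ is distant. It remains to show that $\Omega$ meets all the sets $F^*$ supplied by Theorem 2.

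For $\sigma=2^a/(2d)$, with $a=0,1,2,\dots$, let $\mathcal F_\sigma$ be the family of these sets for which $\sigma\le\tau<2\sigma$. This family does not depend on $\Omega$, and its members have at least $\sigma\nu$ elements. Put
$$t=\left\lceil\frac{p\nu\sigma}{A\log 2r}\right\rceil .$$
Here $A$ is a large constant depending on $d$. The constant in (6) is chosen after $A$.

*Counting intersections with $\Omega$.* By Theorem 2, $V_j$ is the column space of a matrix $B_j\Gamma_j+\Sigma_j$. Here $B_j$ is a fixed basis matrix of $U_j(T|_E)$, $\Gamma_j$ is an $r_j\times r_j$ matrix, and $\Sigma_j$ holds the corrections.

Fix the supports of the matrices $\Sigma_j$. Take as variables their nonzero entries, the entries of the $\Gamma_j$, and the cores of the tensors $W_J$ of Lemma 6. The number of variables is at most
$$CK\sqrt r\log(2r)\,\sigma+dr^2+2^dr^d .$$
By (6), this number is at most $t$, and also $t\ge K$.

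The supports are chosen among at most $dKr^2$ places, so there are at most $(\mathrm e(1+dr^2))^t$ choices for them. Given the supports, membership of a position in $F^*$ is decided by the vanishing of $2^d$ polynomials of degree at most $d+1$.

Let $M=|\Omega\cap E|$. By the zero-pattern bound, the number $H$ of distinct sets $F^*\cap\Omega$ with $F^*\in\mathcal F_\sigma$ satisfies
$$H\le\big(\mathrm e(1+dr^2)\big)^t\Big(\mathrm e\big(1+2^d(d+1)M/t\big)\Big)^t .$$
A binomial variable satisfies $\mathbb EM^t\le(\mathbb EM+t)^t$, and here $\mathbb EM/t\le2dA\,r^d\log2r$. Minkowski's inequality gives
$$\mathbb EH\le(CA)^t(2r)^{Ct}\le2^{p\nu\sigma/8},\tag{7}$$
provided that $A$ is large enough.

*Double sampling.* Form $\Omega^-$ by keeping each element of $\Omega$ independently with probability $1/2$. Let $\mathcal E$ be the event that some member of $\mathcal F_\sigma$ misses $\Omega^-$. It contains the event that some member misses $\Omega$.

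Condition on an outcome of $\Omega^-$ for which $\mathcal E$ holds, and fix such a member $F^*$. Its positions lie in $\Omega$ independently, each with probability at least $p/2$. By Chebyshev's inequality, $|F^*\cap\Omega|\ge p\nu\sigma/4$ with conditional probability at least $1/2$.

Conversely, given $\Omega$, a fixed subset of $\Omega$ of at least this size misses $\Omega^-$ with probability at most $2^{-p\nu\sigma/4}$. Together with (7), this gives
$$\Pr(\mathcal E)\le2\cdot2^{-p\nu\sigma/4}\,\mathbb EH\le2\cdot2^{-p\nu\sigma/8}.$$
By (6), the sum over $\sigma$ is at most $N^{-2}$. The total failure probability is at most $2N^{-2}\le1/N$. ∎

## V. Lower Bounds for Finite Completability

In this section the tensors are real, $d\ge3$, and all sides equal $n\ge\kappa r$. Every tensor $T$ constructed below has Tucker rank $(r,\dots,r)$ and coherence $n/(\kappa r)$.

### A. Unobserved Slices

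We first recall the block construction of [4], [7].

**Lemma 7.** *Suppose that $p\le\min\{1/2,\ \log n/(2\kappa^{d-1})\}$. There is a tensor $T$ which, with probability at least $1-1/\mathrm e$, has infinitely many completions, including a second one of the same rank and no larger coherence.*

*Proof.* Take $T=\sum_{a=1}^r\mathbf 1_{A_a}^{\otimes d}$, where the classes $A_a$ are disjoint and have size $\kappa$. To each $x\in[n]$ assign the set $\{x\}\times A_a^{d-1}$. Here $A_a$ is the class of $x$, or $A_1$ if $x$ lies in no class.

These $n$ sets are disjoint, and each misses $\Omega$ with probability at least $\exp(-2p\kappa^{d-1})\ge1/n$. So one of them misses $\Omega$ with probability at least $1-1/\mathrm e$. Giving all its entries a common nonzero value yields a completion of the same rank. The value $-1$ changes $T$ and does not increase the coherence. ∎

### B. The Square-Root Obstruction

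**Theorem 6.** *Let $\kappa\ge r\ge3d^2$, and let $T$ be the tensor of Example 1. Suppose that*
$$p\le\frac{\sqrt r}{48d^2\,\kappa^{d-1}} .$$
*Then, with probability at least $11/12$, the samples are matched by a sum of at most $r/2$ rank-one tensors. In that event $T$ has infinitely many completions.*

*Proof.* Put $A_+=A_1\cup\dots\cup A_{r-1}$ and $g=\lfloor r/(3d^2)\rfloor\ge r/(6d^2)$.

For each pair of modes, consider the positions whose coordinates lie in $A_+$ in those two modes and in $A_0$ in the others. Divide this region into $g$ *blocks* by splitting $A_0$, in one of the other modes, into $g$ parts of size at most $2\kappa/g$. The $\binom d2g$ blocks are disjoint, and their union contains the support of $T$.

On one block, $T$ is the product of an all-ones tensor and a matrix $M$ on $A_+\times A_+$. Here $M(y,z)=1$ if $y$ and $z$ lie in the same class, and $M(y,z)=0$ otherwise. Call $(y,z)$ *seen* if some position of the block above it lies in $\Omega$. Pairs are seen independently, with a probability $q\le2p\kappa^{d-2}/g$. Thus $\rho=q\kappa$ satisfies
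$$\rho^2r\le1/16 .$$

Call a row or column *active* if it contains a seen pair of value $1$. Let $G$ be the bipartite graph of all seen pairs between active rows and active columns.

*Fitting one block.* Choose numbers $\alpha_y$ and $\beta_z$ with $\alpha_y+\beta_z=M(y,z)$ on a spanning forest of $G$. Consider the matrix that equals $\alpha_y+\beta_z$ when $y$ and $z$ are both active, and is zero elsewhere. It has rank at most two. It is correct on the forest and on every seen pair with an inactive end.

Correcting each remaining edge of $G$ adds at most one to the rank. Induced cycles generate the cycle space, so the number of these edges is at most the number of induced cycles of $G$.

*Counting induced cycles.* Fix an even length $m\ge4$ and a sequence of $m$ edge values, $j$ of which equal $1$.

Suppose first that $j<m$. Traverse the cycle from the row end of an edge of value $0$, using that edge last. There are at most $\kappa^mr^{m-j}$ possible vertex sequences, and all $m$ edges are seen with probability $q^m$.

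At least $\max\{0,m-2j\}$ vertices lie on no cycle edge of value $1$. Since the cycle is induced, each of them needs a seen pair of value $1$ leading out of the cycle. These events involve disjoint sets of pairs, and each has probability at most $\rho$. The expected number of such cycles is therefore at most
$$\rho^{\,m+\max\{0,m-2j\}}\,r^{m-j}\le(\rho^2r)^{m/2}\le4^{-m}.$$
If $j=m$, the expected number is at most $r\rho^m\le4^{-m}$.

Summing over the $2^m$ value sequences and over even $m\ge4$, the expected number of induced cycles is at most $1/12$.

*Combining the blocks.* By Markov's inequality, with probability at least $11/12$ the blocks together have at most $\binom d2g$ induced cycles. Fit each block as above, and put zero outside the blocks. The resulting tensor $T'$ matches all the samples, and it is a sum of at most $3\binom d2g\le r/2$ rank-one tensors.

Since $T'\ne T$, some position is unobserved. Changing $T'$ arbitrarily at that position raises each rank component by at most one, which gives infinitely many completions. ∎

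**Remark 3.** The conclusion persists if completions must have rank exactly $(r,\dots,r)$, as in [1]. Suppose that $\kappa\ge r^2$ and $n\ge(\kappa+1)r$. A fixed box of side $r$ on indices outside the classes misses $\Omega$ with probability at least $1-pr^d\ge1-1/(48d^2)$. If $T'$ has ranks $r_i'\le r/2$, fill a sub-box with sides $r-r_i'$ generically. The resulting direct sum has rank exactly $(r,\dots,r)$.

**Remark 4.** When $r\gg\log^2n$, there is a range of $p$ in which Remark 2 and Theorem 6 both apply. In that range $T$ is an isolated completion, although infinitely many completions exist. No local test at $T$, such as a Jacobian computation, can detect this failure.

### C. Large Rank

**Theorem 7.** *If $r\ge C\kappa^{(d-1)/(d-2)}$ and $p\le1/(8\kappa)$, then some tensor $T$ has infinitely many completions with probability at least $9/10$.*

*Proof.* Let $b_0$ be a large constant depending on $d$. The hypothesis allows an integer $b\ge b_0$ with $b^{d-2}\ge4d\kappa$ and $2b^{d-1}\le r$.

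Let $G^{(i)}$ have side $b^{d-1}$ in mode $i$ and side $b$ in the other modes, and let its $i$-th matricization be the identity. It has full Tucker rank. Take the direct sum of $G^{(1)},\dots,G^{(d)}$ and a diagonal unit tensor that brings every side to $r$. Obtain $T$ by repeating every index $\kappa$ times and padding with zeros.

In the block coming from $G^{(i)}$, a fiber in direction $i$ contains at most $b^{d-1}/8$ samples in expectation. By the Chernoff bound, it contains more than $b^{d-1}/4$ with probability at most $\exp(-b^{d-1}/24)$. There are at most $db^{(d-1)^2}$ such fibers in total. So with probability at least $9/10$, none of them contains more than $b^{d-1}/4$ samples.

Interpolate the samples of each such fiber by a polynomial in its index of degree less than $\lfloor b^{d-1}/4\rfloor$. The new block has rank at most $b^{d-1}/4$ in mode $i$, and at most $\kappa b$ in the other modes.

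In each mode, the $d$ blocks now contribute rank at most $b^{d-1}/4+(d-1)\kappa b\le b^{d-1}/2$. Before the change they contributed more than $b^{d-1}$. We thus have a completion with every rank component below $r$, and changing one unobserved entry gives infinitely many. ∎

## VI. Comparison of the Thresholds

We can now answer Problems (i)–(iii).

**Corollary 1.** *Let $d\ge3$ and $2\le\mu\le n/r$.*

*(i) For all such $n$, $r$ and $\mu$,*
$$m_{\rm inc}=\Theta\big(\min\{n^d,\ (\mu r)^{d-1}n\log n\}\big).$$

*(ii) If $n\ge\mu r^{d+1/2}$, then*
$$c\min\{n^d,\ (\mu r)^{d-1}n(\log n+\sqrt r)\}\ \le\ m_{\rm fin}\ \le\ m_{\rm uniq}\ \le\ C(\mu r)^{d-1}n\big(\log n+\sqrt r\log^22r\big).$$

*(iii) If $n\le c\mu r^{2-1/(d-1)}$, then*
$$c\,\mu rn^{d-1}\ \le\ m_{\rm fin}\ \le\ m_{\rm uniq}\ \le\ C\mu rn^{d-1}\log n .$$

*Proof.* All three properties are monotone in $\Omega$ and hold at $p=1$.

For the upper bounds, Lemma 2 gives $\kappa_i=\kappa=\lfloor n/(\mu r)\rfloor\ge n/(2\mu r)$. Apply Theorems 3, 5 and 4, respectively. In (ii) we have $r^d\le2\kappa\sqrt r$, so the last term of (6) is absorbed.

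For the lower bounds, take $\kappa=\lceil n/(\mu r)\rceil\le2n/(\mu r)$. Then $\kappa r\le n$, and the tensors of Section V belong to $\mathcal I(n,r,\mu)$. Lemma 7 gives (i) and the term $\log n$ in (ii). Theorem 6 gives the term $\sqrt r$ when $r\ge3d^2$, and for smaller $r$ that term is $O(\log n)$. Theorem 7 gives (iii). ∎

We make three observations.

- Part (i) matches the lower bound of [7] in every parameter. For identifiability, it removes the term $n^{3/2}$ and one logarithm from the bound of [8].
- In part (ii), the two bounds agree up to a constant when $\sqrt r\log^22r=O(\log n)$. When $r\gg\log^2n$, the rank alone needs strictly more samples than the rank together with the coherence. Theorem 4 shows that there is no such gap for matrices.
- In the range of part (ii), using all rank components reduces the dependence on $n$ from $n^{d-1}$ to $n$, up to logarithms. In the range of part (iii), it gains at most a logarithm in the worst case.

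## VII. Conclusions

We determined the number of uniform samples that identify an incoherent tensor of low Tucker rank, up to a constant depending only on the order. For the finite and unique completability problems of [1], we showed that without genericity the exponent of the rank is $d-1/2$ when $n\ge\mu r^{d+1/2}$. The extra half power comes from distant, coherent completions that a local analysis does not see.

The guarantees concern each fixed tensor and do not provide an efficient algorithm. The factor $\log^22r$ in Corollary 1(ii) remains open, as does the exact threshold between the ranges of parts (ii) and (iii).
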